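# Jackknife Properties of Rank Regressions: A Classification by the Order of the Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife, like the bootstrap, has no tuning parameter. We show that its validity for rank estimators depends on the number $m$ of observations compared in each term of the criterion. For the Maximum Rank Correlation estimator ($m=2$), the jackknife estimate of the asymptotic variance tends to zero in probability, although its expectation tends to infinity. For the pairwise-difference estimator PDR3 ($m=3$), it has a random limit, and the jackknife bias correction makes the estimator inconsistent. For PDR4 ($m=4$), the variance estimate is consistent. However, if the projections of the influence function have no atoms, the bias correction turns this root-$n$ normal estimator into a cube-root estimator with a Chernoff-type limit. Both parts of the jackknife are valid for $m\ge5$. The results concern exact maximizers in fixed dimension, under the usual identification and nonsingularity conditions. The weights are bounded, one regressor has a smooth positive conditional density, and the other regressors are bounded.

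JEL Classifications: C12, C14

Keywords: Rank Estimators, Jackknife, U-Processes, Cube Root Asymptotics

## 1 Introduction

Suppose that an outcome $Y_i$ depends monotonically on an index $T_i(\theta)=\theta'X_i+V_i$. Han (1987) estimates $\theta$ by maximizing

$$\sum_{i\ne j}\mathbf 1\{Y_i>Y_j\}\,\mathbf 1\{T_i(\theta)>T_j(\theta)\}.$$

This is the Maximum Rank Correlation estimator (MRC). The Monotone Rank estimator (MR) of Cavanagh and Sherman (1998) replaces the first indicator by a score of $Y_i$. For the transformation model, Abrevaya (2003) compares differences of indices. His PDR4 estimator maximizes

$$\sum_{i,j,k,l\text{ distinct}}\big(\mathbf 1\{Y_i>Y_j\}-\mathbf 1\{Y_k>Y_l\}\big)\,\mathbf 1\{T_i(\theta)-T_j(\theta)>T_k(\theta)-T_l(\theta)\},$$

and PDR3 is the version on triples in which $k=j$.

These estimators are root-$n$ consistent and asymptotically normal without any tuning parameter (see Sherman (1993)). Subbotin (2008) proved that the bootstrap provides inference with the same property. He also obtained much better error bounds for PDR3 and PDR4 than for MRC, because more terms in the Hoeffding decompositions of their criteria are smooth.

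We ask whether this extra smoothness is enough for the other classical method without tuning parameters, the jackknife of Quenouille (1956) and Tukey (1958). Let $\theta_n$ be the estimator, $\theta_{-i}$ its value without observation $i$, and $\bar\theta$ the average of the $\theta_{-i}$. The jackknife variance estimate and the bias-corrected estimate are

$$\hat\Gamma_n=(n-1)\sum_{i=1}^n(\theta_{-i}-\bar\theta)(\theta_{-i}-\bar\theta)',\qquad \tilde\theta_n=n\theta_n-(n-1)\bar\theta. \tag{1}$$

Under Assumptions 1–3 below, which require in particular a bounded $X$ and a smooth conditional density of $V$, we obtain the following classification. The cube-root limit also uses Assumption 4.

| Order $m$ | Example | $\hat\Gamma_n$ | $\tilde\theta_n$ |
|---|---|---|---|
| 2 | MRC | tends to $0$; its mean tends to $\infty$ | $\theta_n+O_p(n^{-2+\varepsilon})$ |
| 3 | PDR3 | random limit | inconsistent |
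| 4 | PDR4 | consistent | rate $n^{-1/3}$, Chernoff-type limit |
| $\ge5$ | Section 3 | consistent | $\theta_n+o_p(n^{-1/2})$ |

Two lengths explain the table. Deleting an observation moves the maximizer of the smooth part of the criterion by about $1/n$. The rough part attracts the estimator to a peak at a distance of about $n^{-m/3}$ from that point. When $m=2$, a deletion is too weak to dislodge the estimator from its peak. When $m=3$, the two lengths agree. When $m=4$, each deletion leads to a new peak, so the leave-one-out errors average out. The full-sample error, of order $n^{-4/3}$, remains, and (1) multiplies it by $n$.

The jackknife is known to work for U-statistics (Arvesen (1969)), for smooth M-estimators and differentiable functionals (Reeds (1978), Shao (1993)), and for the Hodges–Lehmann estimator (Schucany and Sheather (1989)). For the sample median, its variance estimate has a random limit (Efron (1982)). Shao and Wu (1989) repair such failures by deleting more observations, and Li, Ertefaie and van der Laan (2026) by deleting whole folds. For rank estimators, Fan, Han, Li and Zhou (2020) bound the remainder of the linear approximation and study variance estimates based on numerical derivatives. None of these results determines the behavior of (1) for the maximizer of a discontinuous U-process.

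We take the separation into smooth and rough parts from Sherman and Subbotin, and the form of the limit process from Kim and Pollard (1990). Two further tools are needed. The first is a limit theorem for the rough part around a random center, on windows that can be narrower than the influence of one observation. The second shows that the highest peak of the MRC criterion is isolated at scales down to almost $n^{-2}$.

Section 2 states the results, Section 3 verifies the assumptions in an example, and Section 4 concludes. The proofs are in the Appendix.

## 2 Jackknife Theory of Rank Estimators

### 2.1 The Class of Estimators

The observations $Z_i=(Y_i,X_i,V_i)$ are i.i.d. with law $P$, where $X_i\in\mathbb R^d$ and $V_i\in\mathbb R$. Fix $m\ge2$, a bounded measurable weight $a$, and nonzero numbers $c_1,\dots,c_m$ with sum zero. Let $h_\theta(z_1,\dots,z_m)$ be the average, over permutations of the arguments, of

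$$a(y_1,\dots,y_m)\,\mathbf 1\Big\{\sum_{j}c_j(\theta'x_j+v_j)>0\Big\}.$$

MRC, and MR with a fixed bounded score, have $c=(1,-1)$. PDR3 has $c=(1,-2,1)$, and PDR4 has $c=(1,-1,-1,1)$.

The criterion is the U-statistic $G_n(\theta)=U_n^{(m)}h_\theta$. It takes finitely many values, so its maximum over $\Theta$ is attained. The estimator $\theta_n$ is chosen from the set of maximizers by a fixed measurable rule that depends only on that set. Write $P^jh$ for the integral of $h$ over $j$ of its arguments, and put $\tau_\theta=P^{m-1}h_\theta$.

**Assumption 1.** *$\Theta$ is compact, and $P^mh_\theta$ has a unique maximizer $\theta_0$, interior to $\Theta$.*

**Assumption 2.** *$X$ is bounded. Given $(Y,X)$, the variable $V$ has an everywhere positive density $\phi(v|y,x)$. This density and its first three derivatives in $v$ are uniformly bounded.*

**Assumption 3.** *The matrices $A=-\partial^2P^mh_{\theta_0}$ and $\Gamma=Var\,\psi(Z)$ are positive definite, where $\psi=mA^{-1}\partial\tau_{\theta_0}$.*

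Under these conditions, $n^{1/2}(\theta_n-\theta_0)\Rightarrow N$, where $N\sim N(0,\Gamma)$. Throughout, $\lambda$ is a fixed unit vector. Tukey's interval for $\lambda'\theta_0$ is $\lambda'\tilde\theta_n\pm z(\lambda'\hat\Gamma_n\lambda/n)^{1/2}$, with $z$ a normal quantile.

The limits below are built from the function

$$\Lambda(t)=m!\lim_{r\downarrow0}r^{-1}P^m(h_{\theta_0+rt}-h_{\theta_0})^2 .$$

Section 5.3.2 shows that $\Lambda$ is a norm of the form $\int|t'x|\,d\nu(x)$, for a finite measure $\nu$ with bounded support. Let $W$ be the continuous centered Gaussian process with $W(0)=0$ and $E(W(s)-W(t))^2=\Lambda(s-t)$. Define

$$\chi(b)=\arg\max_{t\in\mathbb R^d}\Big\{W(t)-\tfrac12(t-b)'A(t-b)\Big\}.$$

For $d=1$, the variable $\chi(0)$ is $(4\Lambda(1)/A^2)^{1/3}$ times a Chernoff variable, and $\chi$ is a rescaling of the process studied by Groeneboom (1989). We take $W$, $N$ and $Z$ to be independent.

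### 2.2 Criteria of Order Two

**Theorem 1.** *Let $m=2$, let Assumptions 1–3 hold, and let $\varepsilon>0$.*

*(a) With probability tending to one, $\max_i\|\theta_{-i}-\theta_n\|\le n^{-2+\varepsilon}$, and $\theta_{-i}=\theta_n$ for all but at most $n^\varepsilon$ indices $i$.*

*(b) $\hat\Gamma_n=O_p(n^{-3+\varepsilon})$ and $\tilde\theta_n-\theta_n=O_p(n^{-2+\varepsilon})$. The coverage of Tukey's interval tends to zero.*

*(c) $E\,\lambda'\hat\Gamma_n\lambda\ge n^{1/6-\varepsilon}$ for all large $n$.*

By Efron and Stein (1981), the jackknife variance estimate is biased upward. Here that bias is produced entirely by rare samples. We do not claim that the exponent in (c) is sharp.

### 2.3 Pairwise-Difference Rank Estimators

**Theorem 2.** *Let $m=3$ and let Assumptions 1–3 hold. Then*

$$\big(n^{1/2}(\theta_n-\theta_0),\ \hat\Gamma_n,\ \tilde\theta_n-\theta_0\big)\Rightarrow(N,\Sigma,\Delta),$$

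*where*

$$\Sigma=Var\big[\chi(-\psi(Z))\,\big|\,W\big],\qquad \Delta=\chi(0)-E\big[\chi(-\psi(Z))\,\big|\,W\big].$$

*The matrix $E\Sigma-\Gamma$ is positive definite, $P\{\|\Sigma\|<\varepsilon\}>0$ for every $\varepsilon>0$, and $P\{\lambda'\Delta\ne0\}>0$. In particular, both $\hat\Gamma_n$ and $\tilde\theta_n$ are inconsistent.*

The next assumption is used only in part (b) of the following theorem.

**Assumption 4.** *For every $x\neq0$, the variable $x'\psi(Z)$ has no atoms.*

**Theorem 3.** *Let $m\ge4$ and let Assumptions 1–3 hold.*

*(a) $\hat\Gamma_n=\Gamma+O_p(n^{-1/3+\varepsilon})$ for every $\varepsilon>0$.*

*(b) If $m=4$ and Assumption 4 holds, then*

$$n^{1/3}(\tilde\theta_n-\theta_0)\Rightarrow\chi(0),$$

*and the coverage of Tukey's interval tends to zero.*

*(c) If $m\ge5$, then $\tilde\theta_n-\theta_n=o_p(n^{-1/2})$, and Tukey's interval has the nominal asymptotic coverage.*

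### 2.4 Deleting More Observations

Let $\hat\Gamma_{n,k}$ be $n(n-k)/k$ times the covariance matrix of $\theta_{-S}$ when $S$ is uniform over the $k$-element subsets of the sample. This is the estimator of Shao and Wu (1989).

**Theorem 4.** *Let Assumptions 1–3 hold, and let $k\le n/2$.*

*(a) If $m\in\{2,3\}$ and $k\ge n^{2-2m/3+\varepsilon}$ for some $\varepsilon>0$, then $\hat\Gamma_{n,k}\to^p\Gamma$.*

*(b) If $m=2$ and $k/n^{2/3}\to\kappa^2\in(0,\infty)$, then $\hat\Gamma_{n,k}\Rightarrow\kappa^{-2}Var[\chi(\kappa N)\,|\,W]$. This limit is not constant.*

Part (a) is Shao and Wu's argument combined with our remainder bound. Part (b) and Theorem 2 show that its exponent cannot be lowered for either order.

## 3 An Example

The assumptions can hold simultaneously for every $m$. Let $f(Y)=T+u$, where $f$ is an increasing bijection of the line and $T=\theta_0'X+V$. Let $X,T,u$ be independent, with $X$ uniform on $[-1,1]^d$ and $T,u$ standard normal. Take a compact $\Theta$ with $\theta_0$ in its interior. Assumption 2 holds because $V$ is conditionally normal with variance $1/2$.

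Let $a$ be the sum of $\operatorname{sign}(y_j-y_l)$ over a nonempty set of pairs with $c_j>0>c_l$. Up to null sets and affine changes of the criterion, this includes MRC, PDR3 and PDR4.

Put $L=\sum c_jT_j$. Given $L$, the difference $f(Y_j)-f(Y_l)$ is normal with a mean that is a positive multiple of $L$. Hence $\mu(L)=E[a|L]$ is odd and strictly increasing, with $\mu'(0)>0$. Moreover,

$$P^mh_\theta=E\Big[\mu(L)\,\mathbf 1\Big\{L+(\theta-\theta_0)'\sum c_jX_j>0\Big\}\Big].$$

This gives Assumption 1. It also shows that $A$ is a positive multiple of the identity.

Since $X$ is centered and independent of $(Y,T)$, we have $\psi(Z)=X\,g(Y,T)$. Here $g(y,t)$ is a positive multiple of

$$\sum_jc_j\,E[a\mid L=0,Y_j=y,T_j=t]\;p_j(t),$$

and $p_j(t)>0$ is the density of $L$ at zero given $T_j=t$. Each $c_ja$ is nondecreasing in $y_j$, and the sum is strictly increasing in $y$. Thus $g(Y,T)\neq0$ almost surely, which gives Assumptions 3 and 4.

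## 4 Conclusion

Under our assumptions, the jackknife variance estimate is consistent exactly when the criterion has order at least four. Among MRC, PDR3 and PDR4, only the last admits delete-one standard errors. Even there, the interval should be centered at the uncorrected estimate. The results are asymptotic and concern exact maximizers. We have not studied estimates returned by local search, or unbounded $X$.

## References

Abrevaya, J. (2003). Pairwise-difference rank estimation of the transformation model. J. Bus. Econom. Statist. 21, 437–447.

Arvesen, J. N. (1969). Jackknifing U-statistics. Ann. Math. Statist. 40, 2076–2100.

Bally, V., and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. Bernoulli 22, 2442–2485.

Cattaneo, M. D., Cox, G. F., Jansson, M., and Nagasawa, K. (2025). Continuity of the distribution function of the argmax of a Gaussian process. Preprint.

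Cavanagh, C., and Sherman, R. P. (1998). Rank estimators for monotonic index models. J. Econometrics 84, 351–381.

De la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. Ann. Probab. 20, 1877–1892.

Efron, B. (1982). The Jackknife, the Bootstrap and Other Resampling Plans. SIAM.

Efron, B., and Stein, C. (1981). The jackknife estimate of variance. Ann. Statist. 9, 586–596.

Fan, Y., Han, F., Li, W., and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. J. Econometrics 214, 379–412.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. Probab. Theory Related Fields 81, 79–109.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. J. Econometrics 35, 303–316.

Kim, J., and Pollard, D. (1990). Cube root asymptotics. Ann. Statist. 18, 191–219.

Li, Y., Ertefaie, A., and van der Laan, M. (2026). The V-fold jackknife for semiparametric inference. arXiv:2607.22493.

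Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. Combinatorica 7, 105–113.

Quenouille, M. H. (1956). Notes on bias in estimation. Biometrika 43, 353–360.

Reeds, J. A. (1978). Jackknifing maximum likelihood estimates. Ann. Statist. 6, 727–739.

Schucany, W. R., and Sheather, S. J. (1989). Jackknifing R-estimators. Biometrika 76, 393–398.

Shao, J. (1993). Differentiability of statistical functionals and consistency of the jackknife. Ann. Statist. 21, 61–75.

Shao, J., and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. Ann. Statist. 17, 1176–1197.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. Econometrica 61, 123–137.

Subbotin, V. (2008). Asymptotic and bootstrap properties of rank regressions. MPRA Paper 9030.

Tukey, J. W. (1958). Bias and confidence in not-quite large samples. Ann. Math. Statist. 29, 614.

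Van der Vaart, A. W., and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. Springer.

## 5 Appendix

Section 5.1 collects the tools, and Section 5.2 deduces the theorems. Sections 5.3 and 5.4 prove the remaining lemmas. Assumptions 1–3 hold throughout.

### 5.1 Main Tools of Proof

Replacing $V$ by $V+\theta_0'X$, we take $\theta_0=0$. Put $\rho=n^{-m/3}$, $\psi_i=\psi(Z_i)$ and $\bar\psi=n^{-1}\sum\psi_i$. The function $\psi$ is bounded and centered. The letters $c$ and $C$ denote positive constants that may change from line to line.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. We write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $\|\xi\|\le n^\varepsilon a_n$ w.o.p. for every $\varepsilon>0$. Uniform bounds of this kind survive maxima over polynomially many variables. For polynomially bounded variables, they imply moment bounds up to a factor $n^\varepsilon$.

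#### 5.1.1 The Rough Part of the Criterion

For a function $f$ of $j$ observations, let $\pi f=(\delta_{z_1}-P)\cdots(\delta_{z_j}-P)f$ be its degenerate part. A bounded class of functions is *Euclidean* if its $L^2$ covering numbers are at most $C\varepsilon^{-v}$, uniformly over probability measures. The class $\{h_\theta:\theta\in\mathbb R^d\}$ is Euclidean because half-spaces form a VC class.

Call a set of $j$-tuples *$r$-thin* if each of its sections in a single argument has $P$-measure at most $r$. By Assumption 2, the set $\{|\sum c_jT_j(\theta)|\le r\}$ is $Cr$-thin.

**Lemma 5.** *Let $\mathcal F$ be a Euclidean class bounded by one and vanishing outside an $r$-thin set $E$. For every family $\mathcal I$ of $j$-element subsets of $\{1,\dots,n\}$ and every $q\geq1$,*

$$\Big\|\sum_{I\in\mathcal I}\mathbf 1_E(Z_I)\Big\|_{L^q}\le C(1+r|\mathcal I|),\qquad 
\Big\|\sup_{f\in\mathcal F}\Big|\sum_{I\in\mathcal I}\pi f(Z_I)\Big|\Big\|_{L^q}\le C(1+r|\mathcal I|)^{1/2}.$$

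*The constant depends only on $j$, $q$ and the covering constants.*

For a family $\mathcal I$ of $m$-element subsets, define the local process

$$W_{\mathcal I}(\theta;t)=\rho^{-2}\binom nm^{-1}\sum_{I\in\mathcal I}\pi(h_{\theta+\rho t}-h_\theta)(Z_I).$$

Write $W_n$ when $\mathcal I$ contains all such subsets, and $W_{\mathcal I}(\theta)$ for the function of $t$. Since $\rho^{-2}n^{-m}=\rho$, Lemma 5 gives, for all $\theta$ and $R>0$,

$$\Big\|\sup_{\|t\|\le R}|W_{\mathcal I}(\theta;t)|\Big\|_{L^q}\le C\big(\rho^2+R|\mathcal I|n^{-m}\big)^{1/2}. \tag{2}$$

We use the norm $|w|_*=\sup_t|w(t)|/(1+\|t\|)$. The identity

$$W_{\mathcal I}(\theta+\rho s;t)=W_{\mathcal I}(\theta;s+t)-W_{\mathcal I}(\theta;s) \tag{3}$$

shows that moving $\theta$ by at most $\rho$ changes $|W_{\mathcal I}(\theta)|_*$ by at most a factor of four. Put $\sigma_{\mathcal I}=\rho+(|\mathcal I|n^{-m})^{1/2}$. Summing (2) over dyadic $R$, and then using a grid of mesh $\rho$, gives

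$$\sup_\theta\big\||W_{\mathcal I}(\theta)|_*\big\|_{L^q}\le C\sigma_{\mathcal I},\qquad \sup_{\|\theta\|\le C}|W_{\mathcal I}(\theta)|_*\prec\sigma_{\mathcal I}. \tag{4}$$

#### 5.1.2 Approximation

Let $G_n^0(\theta)=G_n(\theta)-U_n^{(m)}\pi h_\theta$. By the Hoeffding decomposition, every term of $G_n^0$ has at least one observation integrated out. All $c_j$ are nonzero, so Assumption 2 makes these terms three times differentiable in $\theta$, with bounded derivatives.

Let $\eta_n$ maximize $G_n^0$ on a sufficiently small fixed ball around zero. A subscript $-S$ marks a quantity computed without the observations in $S$. Define

$$\xi_n=(\theta_n-\eta_n)/\rho,\qquad \xi_{-S}=(\theta_{-S}-\eta_{-S})/\rho.$$

**Lemma 6.** *(a) We have*

$$\eta_n=\bar\psi+O_\prec(n^{-1}),\qquad \eta_{-i}=\eta_n-\psi_i/n+O_\prec(n^{-3/2}),\qquad \frac1n\sum_i\eta_{-i}=\eta_n+O_\prec(n^{-2}).$$

*(b) Let $0\le|S|=k\le n/2$. Then $\xi_{-S}\prec1$, and $\xi_{-S}$ maximizes*

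$$W_n(\eta_{-S};t)-\tfrac12t'At$$

*over $\mathbb R^d$ up to an error $O_\prec(((k+1)/n)^{1/2})$. This holds simultaneously for all choices of the maximizer $\theta_{-S}$.*

**Proof.** (a) Lemma 5 with $r=1$ gives

$$\partial G_n^0(0)=A\bar\psi+O_\prec(n^{-1}),\qquad \partial^2G_n^0(\theta)=-A+O_\prec(n^{-1/2})+O(\|\theta\|).$$

Thus, w.o.p., $G_n^0$ is strongly concave on the ball and $\partial G_n^0(\eta_n)=0$. The first expansion follows.

The first three derivatives of $G^0_{-i}-G_n^0$ are $O(1/n)$. Hence, w.o.p., $\eta_{-i}-\eta_n=O(1/n)$ and

$$0=\partial G^0_{-i}(\eta_n)+\partial^2G_n^0(\eta_n)(\eta_{-i}-\eta_n)+O(n^{-2}). \tag{5}$$

Lemma 5, applied to the tuples containing $i$, gives $\partial(G^0_{-i}-G^0_n)(0)=-A\psi_i/n+O_\prec(n^{-3/2})$. The same holds at $\eta_n$, because $\eta_n\prec n^{-1/2}$. Substitution in (5) proves the second expansion.

A U-statistic is the average of its leave-one-out versions, so $\sum_i\partial G^0_{-i}(\eta_n)=0$. Averaging (5) over $i$ proves the third expansion.

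(b) Lemma 5 gives $\sup_\Theta|G_n-P^mh_\theta|\prec n^{-1/2}$. By Assumption 1, $\theta_n$ lies in the small ball w.o.p. Strong concavity and $G_n(\theta_n)\ge G_n(\eta_n)$ then imply

$$c\|\xi_n\|^2\le W_n(\eta_n;\xi_n)\le|W_n(\eta_n)|_*(1+\|\xi_n\|).$$

By (4), $\xi_n\prec1$. The same argument applies to the reduced sample.

At most $kn^{m-1}$ tuples meet $S$. By (4) and a Taylor expansion, uniformly in $\|t\|\le n^\varepsilon$ for small $\varepsilon$,

$$\frac{G_{-S}(\eta_{-S}+\rho t)-G_{-S}(\eta_{-S})}{\rho^2}=W_n(\eta_{-S};t)-\tfrac12t'At+O_\prec\Big(\sqrt{\tfrac{k+1}n}\Big)(1+\|t\|^2).$$

Outside this range, $W_n(\eta_{-S};t)-\frac12t'At$ is negative w.o.p. ∎

#### 5.1.3 Limit Theorems and Isolation

**Lemma 7.** *For each $b$, the maximizer $\chi(b)$ is almost surely unique. The variable $\chi(0)$ is symmetric, and $P\{\lambda'\chi(0)=0\}=0$.*

*Let $\mu$ be a centered law with finite variance whose characteristic function satisfies $|\hat\mu(\omega)|<1$ for $\omega\ne0$. Put $\Sigma_\mu=Var_\mu\,\chi$ and $\Delta_\mu=\chi(0)-\int\chi\,d\mu$. Then $P\{\|\Sigma_\mu\|<\varepsilon\}>0$ for all $\varepsilon>0$, the matrix $E\Sigma_\mu-Var\,\mu$ is positive definite, and $E(\lambda'\Delta_\mu)^2>0$.*

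**Lemma 8.** *Let $m\le4$. Convergence of processes refers to the norm $|\cdot|_*$.*

*(a) $(n^{1/2}\eta_n,W_n(\eta_n))\Rightarrow(N,W)$.*

*(b) Let $m=4$, and let $b_1,b_2$ satisfy $\nu\{x\ne0:(b_1-b_2)'x=0\}=0$. Then $W_n(\eta_n+b_1/n)$ and $W_n(\eta_n+b_2/n)$ converge jointly to independent copies of $W$.*

*(c) If $m=4$, then $n^{-1}\sum_i|W_n(\eta_{-i})|_*^2=O_p(1)$.*

**Lemma 9.** *Let $m=2$, $H=\binom n2G_n$ and $\gamma,\varepsilon>0$. There is a constant $C$ such that, for $n^{-2+\gamma}\le r\le n^{-1-\gamma}$ and $\delta\ge1$,*

$$P\big\{H(\theta)\ge H(\theta_n)-\delta\ \text{ for some }\theta\in\Theta\text{ with }\|\theta-\theta_n\|>r\big\}\le\frac{Cn^\varepsilon\delta}{n\sqrt r}.$$

### 5.2 Proofs of Theorems in Section 2

#### 5.2.1 Order Two

We prove Theorem 1. Let $g_i(\theta)=\sum_{j\ne i}h_\theta(Z_i,Z_j)$. Every maximizer $\vartheta$ of $H-g_i$ satisfies

$$H(\theta_n)-H(\vartheta)\le g_i(\theta_n)-g_i(\vartheta). \tag{6}$$

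Apply the first bound of Lemma 5 on a grid of mesh $r$, for any of the radii $r$ used below. Uniformly over balls of radius $r$ centered in $\Theta$, the number of terms of $H$ that are not constant on the ball is $O_\prec(1+n^2r)$. For each $g_i$, the number is $O_\prec(1+nr)$.

Lemma 6 gives $\|\vartheta-\theta_n\|\prec n^{-2/3}$ for all $i$ and $\vartheta$. Hence the right side of (6) is $O_\prec(n^{1/3})$. Lemma 9 with $r=n^{-1-\gamma}$ now gives, for small $\gamma$ and large $n$,

$$P\Big\{\max_{i,\vartheta}\|\vartheta-\theta_n\|>n^{-1-\gamma}\Big\}\le n^{-1/6+\gamma}. \tag{7}$$

Outside this event, the right side of (6) is $O_\prec(1)$. Apply Lemma 9 again, with $r=n^{-2+\gamma}$ and $\delta=n^{\gamma/4}$. With probability tending to one, all maximizers of $H$ and of every $H-g_i$ lie within $n^{-2+\gamma}$ of $\theta_n$.

Only $O_\prec(n^\gamma)$ terms of $H$ vary on this ball. If $i$ occurs in none of them, then $g_i$ is constant on the ball. In that case $H$ and $H-g_i$ have the same set of maximizers, and $\theta_{-i}=\theta_n$. This proves (a). Part (b) follows from (1) and the asymptotic normality of $\theta_n$.

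For (c), put $D=\lambda'(\theta_{-1}-\theta_{-2})$. Exchangeability gives $E\lambda'\hat\Gamma_n\lambda=\frac12(n-1)^2ED^2$. Since $\theta_{-2}$ is independent of $Z_2$, symmetry and Lemma 6 give

$$E[D\,\lambda'\psi_2]=E[(\lambda'\theta_{-1})(\lambda'\bar\psi_{-1})]=(\lambda'\Gamma\lambda+o(1))/n .$$

The function $\psi$ is bounded. By (7) and the Cauchy–Schwarz inequality,

$$c/n\le E|D|\le2n^{-1-\gamma}+\big(n^{-1/6+\gamma}ED^2\big)^{1/2}.$$

Therefore $ED^2\ge c\,n^{-2+1/6-\gamma}$, which proves (c). ∎

#### 5.2.2 The Critical Cases

We prove Theorems 2 and 4, using the following deterministic observation. Suppose that $|w_n-w|_*\to0$ for a continuous $w$ with $|w|_*<\infty$. Let $t_n(b)$ maximize $w_n(t)-\frac12(t-b)'A(t-b)$ up to a uniform error $o(1)$. Comparison with $t=b$ gives

$$\|t_n(b)\|\le C(1+\|b\|+|w_n|_*). \tag{8}$$

If $b_n\to b$ and the limiting problem at $b$ has a unique maximizer, then $t_n(b_n)$ converges to it.

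Now let $\mu_n\Rightarrow\mu$ with bounded fourth moments, and suppose that uniqueness holds for $\mu$-almost every $b$. By (8) and the extended continuous mapping theorem, the mean and covariance of $t_n$ under $\mu_n$ converge to those of the limiting maximizer under $\mu$. For $w=W$, the required uniqueness holds almost surely by Lemma 7 and Fubini's theorem. The almost sure representation theorem (van der Vaart and Wellner (1996), Theorem 1.10.4) lets us apply this observation to $w_n=W_n(\eta_n)$.

For Theorem 2 we have $\rho=1/n$. Put $b_i=n(\eta_{-i}-\eta_n)$ and $t_i=n(\theta_{-i}-\eta_n)$. By Lemma 6 and (3), uniformly in $i$, we have $b_i=-\psi_i+o_p(1)$, and $t_i$ maximizes

$$W_n(\eta_n;t)-\tfrac12(t-b_i)'A(t-b_i)$$

up to $o_p(1)$. Likewise, $\xi_n$ nearly maximizes this function with $b_i$ replaced by zero. The empirical law of the $b_i$ converges in probability to the law of $-\psi(Z)$. Finally,

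$$\hat\Gamma_n=\frac{n-1}{n^2}\sum_i(t_i-\bar t)(t_i-\bar t)',\qquad \tilde\theta_n=\theta_n+\frac{n-1}n(\xi_n-\bar t).$$

Lemma 8(a) and the observation give the joint limit. The remaining assertions follow from Lemma 7. Its condition on $\hat\mu$ holds because $\psi_1+\dots+\psi_d$ has an absolutely continuous component, as shown in Step 2 of Section 5.3.3.

For Theorem 4(a), write $\theta_{-S}=\bar\psi_{-S}+r_S$. The first term alone contributes the sample covariance of the $\psi_i$ to $\hat\Gamma_{n,k}$. By Lemma 6, $r_S\prec n^{-m/3}$. Hence $(n^2/k)E\|r_S\|^2\to0$, and the Cauchy–Schwarz inequality finishes the proof.

For Theorem 4(b), put $b_S=(\eta_{-S}-\eta_n)/\rho$ and $t_S=(\theta_{-S}-\eta_n)/\rho$. By Lemma 6,

$$b_S=n^{2/3}(\bar\psi_{-S}-\bar\psi)+O_\prec(n^{-1/3}),$$

and $t_S$ nearly maximizes the problem with center $b_S$. The expected fraction of sets $S$ for which these bounds fail is smaller than every power of $n$. Such sets are negligible because $\Theta$ is bounded.

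By the central limit theorem for sampling without replacement, the law of $b_S$ given the data converges in probability to that of $\kappa N$. Its fourth moments stay bounded. Since $n(n-k)\rho^2/k\to\kappa^{-2}$, the observation gives the limit. By Lemma 7, the limit has a nonzero mean and has zero in its support, so it is not constant. ∎

#### 5.2.3 Order Four and Higher

We prove Theorem 3. Here $n\rho\le n^{-1/3}$. Lemma 6 gives $n(\theta_{-i}-\eta_n)=-\psi_i+O_\prec(n^{-1/3})$, which proves (a). With $\bar\xi=n^{-1}\sum\xi_{-i}$, it also gives

$$\tilde\theta_n=\eta_n+\rho\big(n\xi_n-(n-1)\bar\xi\big)+O_\prec(n^{-1}). \tag{9}$$

If $m\ge5$, then $n\rho\le n^{-2/3}$, and (c) follows.

Let $m=4$. Lemmas 6 and 8(a) give $\xi_n\Rightarrow\chi(0)$, and $n^{1/3}\eta_n\to^p0$. By (9), it remains to show that $\bar\xi\to^p0$.

Let $\eta'=\eta_{-\{1,2\}}$. By Lemma 6,

$$\eta_{-1}=\eta'+\psi_2/n+o_p(\rho),\qquad \eta_{-2}=\eta'+\psi_1/n+o_p(\rho).$$

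By (4), the tuples containing observation 1 or 2 contribute $o_p(1)$ to $W_n$. By Assumption 4 and Fubini's theorem, $(\psi_2,\psi_1)$ almost surely satisfies the condition of Lemma 8(b). Condition on $Z_1,Z_2$ and apply that lemma to the other observations. Together with (3) and Lemma 6(b), it shows that $(\xi_{-1},\xi_{-2})$ converges to two independent copies of $\chi(0)$.

Let $g_M$ be the projection onto the ball of radius $M$. It is odd and $\chi(0)$ is symmetric, so $E\,g_M(\xi_{-1})'g_M(\xi_{-2})\to0$. By exchangeability, $n^{-1}\sum g_M(\xi_{-i})\to0$ in $L^2$. The truncation error is at most $(Mn)^{-1}\sum\|\xi_{-i}\|^2$. By (8) and Lemma 8(c), this is $O_p(1)/M$. Hence $\bar\xi\to^p0$.

Tukey's interval has length $O_p(n^{-1/2})$, and $\lambda'\chi(0)\neq0$ almost surely. Its coverage therefore tends to zero. ∎

### 5.3 The Local Process

#### 5.3.1 Bounds on Oscillations

**Proof of Lemma 5.** For integer $q$, expand the $q$-th power of the count as a sum over sequences $I_1,\dots,I_q$. A tuple containing an index absent from the earlier tuples can be chosen in at most $|\mathcal I|$ ways. Integrating out that index contributes a factor of at most $r$. Any other tuple can be chosen in a bounded number of ways. This proves the first bound. The proof is unchanged when the $j$ arguments come from independent samples.

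For the second bound, use the decoupling inequality of de la Peña (1992). It bounds the moments of the supremum by a constant times those obtained with $j$ independent samples, and it allows the kernel to depend on $I$. Symmetrizing in each sample, we are left with

$$\sup_f\Big|\sum_{I\in\mathcal I}\epsilon^{(1)}_{i_1}\cdots\epsilon^{(j)}_{i_j}f(Z^{(1)}_{i_1},\dots,Z^{(j)}_{i_j})\Big|,$$

where the $\epsilon$'s are independent signs.

Condition on the samples, and let $K$ be the number of tuples falling in $E$. The coefficient vectors have length at most $K^{1/2}$ and are covered by $C\varepsilon^{-v}$ balls of radius $\varepsilon K^{1/2}$. By Khintchine's inequality, applied $j$ times, the $L^q$ increments are bounded by a constant times the Euclidean distance. Chaining in $L^q$ with $q>v$ (van der Vaart and Wellner (1996), Theorem 2.2.4) bounds the conditional norm by $CK^{1/2}$. Now apply the first bound to $K$. ∎

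#### 5.3.2 The Gaussian Limit

For each $\theta$, outside a null set,

$$h_\theta=a_0(y)+\sum_\ell a_\ell(y)\,\mathbf 1\{\ell(v)+\theta'\ell(x)>0\}.$$

Here the $a_\ell$ are bounded, and $\ell$ runs over pairwise nonproportional linear forms obtained by permuting $c$. Given all the $(Y_j,X_j)$, each $\ell(V)$ has a uniformly bounded and Lipschitz density $\phi_\ell$. Two distinct forms have a bounded joint density, so they contribute only $O(\rho^2)$ to the product of two increments of length $O(\rho)$.

It follows that, for $\theta\to0$,

$$m!\,\rho^{-1}P^m(h_{\theta+\rho s}-h_{\theta+\rho t})^2\to m!\sum_\ell E\big[a_\ell^2\,\phi_\ell(0)\,|(s-t)'\ell(X)|\big]=\Lambda(s-t). \tag{10}$$

This formula defines $\nu$. The Cauchy–Schwarz inequality gives

$$P|t'\partial\tau_0|\le\liminf_{r\downarrow0}r^{-1}P^m|h_{rt}-h_0|\le C(\|t\|\Lambda(t))^{1/2}.$$

Since $\Gamma$ is positive definite, $\Lambda(t)>0$ for $t\neq0$.

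**Proof of Lemma 7.** A continuous Gaussian process whose increments all have positive variance attains its supremum at no more than one point, almost surely (Kim and Pollard (1990), Lemma 2.6). The supremum is attained here because $|W|_*$ is finite; it has all moments by Gaussian scaling.

The process $W$ has stationary increments, and $W(-\cdot)$ has the law of $W$. Hence $\zeta(b)=\chi(b)-b$ is a centered stationary field, and $\chi(0)$ is symmetric. By uniqueness and (8), the field is continuous in $L^2$.

Represent $W(t)$ as the integral of a white noise with intensity $d\nu(x)\,ds$ over $s$ from $0$ to $t'x$. By the Cameron–Martin theorem, for $g\in L^2(d\nu\,ds)$, adding

$$\int\!\!\int_0^{t'x}g(x,s)\,ds\,d\nu(x)$$

to $W$ gives an equivalent law. The total variation distance is at most $\|g\|_{L^2}$.

Take $g=-K\operatorname{sign}(s)\mathbf 1\{|s|\le1\}$. The added function is $-K\int\min(|t'x|,1)\,d\nu$, which is negative except at $t=0$. As $K\to\infty$, the new maximizer tends to zero for every $b$. Comparison with $t=0$ bounds it as in (8), uniformly in $K$. Its variance under $\mu$ therefore tends to zero almost surely. Equivalence of the laws gives $P\{\|\Sigma_\mu\|<\varepsilon\}>0$.

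Let $\sigma$ be the spectral measure of $\lambda'\zeta$. Then

$$E\lambda'\Sigma_\mu\lambda-\lambda'(Var\,\mu)\lambda=\int(1-|\hat\mu|^2)\,d\sigma,\qquad E(\lambda'\Delta_\mu)^2=\int|1-\hat\mu|^2d\sigma .$$

If either integral vanished, $\sigma$ would be concentrated at zero, and $\lambda'\zeta(b)$ would not depend on $b$. Then $\lambda'\Sigma_\mu\lambda=\lambda'(Var\,\mu)\lambda>0$ almost surely. This contradicts the previous paragraph.

To exclude an atom, we follow the idea of Cattaneo, Cox, Jansson and Nagasawa (2025). Suppose that $P\{\lambda'\chi(0)=0\}=p>0$. Choose $R$ so that, with probability at least $1-p/4$, all maximizers of $W(t)-\frac12t'At+l(t)$ lie in $\{\|t\|<R\}$ whenever $|l(t)|\le\|t\|$. Take

$$g(x,s)=x'\Big(\int xx'd\nu\Big)^{-1}Ab\;\mathbf 1\{|s|\le CR\}.$$

The added function equals $t'Ab$ on that ball. For small $b$, it is bounded by $\|t\|$ everywhere, and $\|g\|_{L^2}\le p/4$. Hence $P\{\lambda'\chi(b)=0\}\ge p/2$ for all small $b$. By stationarity, $\lambda'\chi(0)$ would have infinitely many atoms of mass at least $p/2$, which is impossible. ∎

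#### 5.3.3 A Random Center

**Proof of Lemma 8.** *Step 1: deterministic centers.* Let $I\subset\{1,\dots,n\}$ satisfy $|I|/n\to\alpha\in(0,1]$. Let $\mathcal I$ consist of its $m$-element subsets, and put $L_I=n^{-1/2}\sum_{i\in I}\psi_i$. We claim that, for deterministic $\theta\to0$,

$$(L_I,W_{\mathcal I}(\theta))\Rightarrow(\alpha^{1/2}N,\alpha^{m/2}W). \tag{11}$$

In the setting of (b), we claim also that the centers $\theta+b_1/n$ and $\theta+b_2/n$ give independent copies, both independent of $N$.

Asymptotic tightness follows from (2) and (3). Indeed, cover a bounded set by $O(\delta^{-d})$ balls of radius $\delta$ and take $q>2d$. The dyadic sum controls large $t$.

The covariances converge by (10), because the lower-order projections of an increment are $O(\rho)$. For the two centers in (b), the increments associated with a form $\ell$ are supported on two intervals for $\ell(V)$. These have length $O(\rho)$ and are located $|(b_1-b_2)'\ell(X)|/n$ apart. Since $\rho=o(1/n)$, the cross-covariance tends to zero by dominated convergence.

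Consider now a joint cumulant of $J\ge1$ values of the processes and $l$ coordinates of $L_I$. Expand it over $J$ tuples and $l$ single indices. A term vanishes unless the tuples form a connected system and every index occurs at least twice.

Order the tuples so that each one after the first meets an earlier one. Let $J'$ of them bring a new index, and let $v$ be the total number of indices. Then

$$2v\le mJ+l,\qquad v\le mJ'-(J'-1).$$

Each kernel is bounded, and its absolute value integrates to $O(\rho)$ in any one argument. Thus every product of expectations in the cumulant is $O(\rho^{J'})$. The terms with a given pattern contribute

$$O\big(n^{v-l/2}\rho^{J+J'}\big)=O\big(n^{-l/6-(J'-1)/3}\big).$$

This vanishes unless $l=0$ and $J'=1$. In that case $v=m$ and the contribution is $O(n^{m(2-J)/3})$, so only $J=2$ survives. The cumulants of $L_I$ alone are those of the ordinary central limit theorem. This proves both claims.

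*Step 2: convergence in total variation.* By Assumption 2, $\psi$ is continuously differentiable in $v$ and tends to zero as $|v|\to\infty$. Suppose that $\lambda'\partial_v\psi(Z)=0$ almost surely. Positivity of $\phi$ would then force $\lambda'\psi(Z)=0$, contrary to Assumption 3.

Thus $\partial_v\psi(Z_1),\dots,\partial_v\psi(Z_d)$ are linearly independent with positive probability. By the inverse function theorem, $\psi_1+\dots+\psi_d$ has an absolutely continuous component. Prokhorov's theorem states that, under this condition, the central limit theorem holds in total variation (see Bally and Caramellino (2016)).

*Step 3: the law of the center.* Let $\alpha<1$. Choose a set $B$ of $\lceil n^{1/10}\rceil$ indices outside $I$, and put

$$\eta^\circ=\eta_{-B}+n^{-1}\sum_{i\in B}\psi_i .$$

Repeated use of Lemma 6(a) gives $\eta^\circ-\eta_n\prec n^{-7/5}$. This is $o(\rho)$ because $m\le4$. The same lemma gives $n\eta^\circ=\sum_{i\le n}\psi_i+r_n$, where $r_n\prec1$ does not depend on $Z_B$.

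By Step 2, a shift of size $o(|B|^{1/2})$ changes the law of $\sum_B\psi_i$ by $o(1)$ in total variation. We may therefore remove $r_n$, conditionally on the observations outside $B$. Applying Step 2 once more, to the complement of $I$, we obtain

$$d_{TV}\Big(\big(Z_I,\,n^{1/2}\eta^\circ\big),\ \big(Z_I,\,L_I+(1-\alpha)^{1/2}N\big)\Big)\to0, \tag{12}$$

where $N$ is independent of the data.

Let $\varphi$ be the density of $(1-\alpha)^{1/2}N$. For bounded continuous $F$, (12) gives

$$EF\big(n^{1/2}\eta^\circ,W_{\mathcal I}(\eta^\circ)\big)=\int E\big[F\big(u,W_{\mathcal I}(n^{-1/2}u)\big)\varphi(u-L_I)\big]du+o(1).$$

By (11), the integrand converges for every $u$. The dominating densities $E\varphi(u-L_I)$ converge to that of $N$, so the integral converges to $EF(N,\alpha^{m/2}W)$. By (3) and the continuity of $W$, we can replace $\eta^\circ$ by $\eta_n$. The same argument handles the two centers in (b).

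*Step 4: the remaining tuples.* Let $F_n(Z_I,\theta)\ge0$ depend on at most $n/2$ observations, and suppose that $\sup_\theta EF_n\le\gamma$ for large $n$. Enlarging $I$ if necessary, use (12) with $\alpha=1/2$. Since $\varphi$ is bounded, for all $M,x>0$,

$$\limsup_nP\{F_n(Z_I,\eta^\circ)>x\}\le P\{\|N\|>M\}+CM^d\gamma/x. \tag{13}$$

Partition the sample into $4(m+1)$ nearly equal blocks. Any family of tuples then splits into a bounded number of subfamilies, each contained in $m$ blocks. Each subfamily has its own $\eta^\circ$, within $o_p(\rho)$ of $\eta_n$.

Apply this splitting to the tuples omitted in Step 3. By (4), the norm of each resulting process has expectation at most $C(1-\alpha)^{1/2}+o(1)$ at any fixed center. By (13) and (3), these processes are negligible at $\eta_n$ and at $\eta_n+b_j/n$, as $n\to\infty$, then $\alpha\to1$, and then $M\to\infty$. This proves (a) and (b).

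For (c), split the family of all tuples in the same way. For a subfamily $\mathcal J$ and a block $K$, set

$$F_n(\theta)=\frac1n\sum_{i\in K}\big|W_{\mathcal J_i}(\theta-\psi_i/n)\big|_*^2,$$

where $\mathcal J_i$ omits the tuples containing $i$. This function uses at most $n/2$ observations. Since $W_{\mathcal J_i}$ is independent of $\psi_i$, (4) gives $\sup_\theta EF_n\le C$. By (13), $F_n(\eta^\circ)=O_p(1)$.

The omitted tuples are uniformly negligible by (4). Also, $\eta_{-i}=\eta^\circ-\psi_i/n+o_p(\rho)$ uniformly in $i$. Using (3) and summing over $\mathcal J$ and $K$ proves (c). ∎

### 5.4 An Isolation Bound

Lemma 9 is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), but the terms of $H$ are dependent. We perturb the data slightly without changing their law. Near-maximizers remain nearly optimal after the perturbation, whereas the values at two distant points are pushed apart.

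**Proof of Lemma 9.** We may take $c=(1,-1)$ and $n$ large. Let $s=r/K$, for a constant $K$ chosen in Step 2.

We first record a uniform bound. Consider a bounded Euclidean class in which each member vanishes unless $|T_1(\theta)-T_2(\theta)|\le2s$, for a point $\theta\in\Theta$ that may depend on the member. Then

$$\sup_f\Big|\sum_{i\ne j}\big(f(Z_i,Z_j)-P^2f\big)\Big|\prec n\sqrt s. \tag{14}$$

For the degenerate part, this follows from Lemma 5 on balls of radius $s$. The one-variable projections are bounded by $Cs$. Symmetrization and Hoeffding's inequality on a net of polynomial size bound their contribution by $O_\prec(n^{3/2}s)$. This suffices because $ns\le1$.

*Step 1: the perturbation.* Divide the line into cells of length $s$. Independently for each $i$, with probability $p\le1/2$, redraw $V_i$ from its conditional law given $Y_i$, $X_i$ and its cell. The new criterion $H'$ has the same law as $H$.

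Let $\Pi_j$ denote the corresponding conditional expectation in argument $j$. Then $H-E[H'|Z]$ is a sum over pairs with kernel

$$p\big[(2-p)h_\theta-(1-p)(\Pi_1+\Pi_2)h_\theta-p\,\Pi_1\Pi_2h_\theta\big].$$

The bracket has mean zero and vanishes unless $|T_1(\theta)-T_2(\theta)|\le2s$. It ranges over a Euclidean class with fixed constants, since conditional expectations preserve uniform covering bounds by Jensen's inequality. By (14), every measurable function $\vartheta\in\Theta$ of the original data satisfies

$$E[\max H'-H'(\vartheta)]\le E[\max H-H(\vartheta)]+Cp\,n^{1+\varepsilon}\sqrt s. \tag{15}$$

*Step 2: pairs that separate two points.* Put $\bar a_{ij}=\frac12(a(Y_i,Y_j)-a(Y_j,Y_i))$. For $\theta\in\Theta$ and a unit vector $e$, call $(i,j)$ *good* if

$$|\bar a_{ij}|\ge c_0,\qquad |e'(X_i-X_j)|\ge c_0,\qquad \phi(V_i|Y_i,X_i)\ge c_0,$$

and $V_j+\theta'(X_j-X_i)$ lies in the middle third of the cell of $V_i$.

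Formula (10) reads

$$\Lambda(e)=2E\big[\bar a_{12}^2\,|e'(X_1-X_2)|\,\phi(V_1|Y_2,X_2)\big],$$

and this is bounded away from zero. For small $c_0$, the event that one of the three inequalities fails contributes at most half of this expectation, uniformly in $e$. Integrating out $V_j$ shows that a pair is good with probability at least $cs$, for all $e$ and all $\theta$ in a fixed neighborhood of zero.

Goodness is defined by linear inequalities in $(\theta,e)$, so (14) applies. Since $n^2s\ge n^\gamma/K$, w.o.p. there are at least $cn^2s$ good pairs for all such $(\theta,e)$. Set $K=4/c_0$.

Given $\theta_1,\theta_2\in\Theta$, *link* $i$ and $j$ if $|T_i-T_j|\le2s$ at either point. The number of paths of two links is $O_\prec(1+n^3s^2)$, uniformly in the two points. To see this, use a grid of mesh $s$ and the counting argument of Lemma 5. A path with one new index has conditional probability $O(s)$, and a path with two or three has conditional probability $O(s^2)$.

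Since $ns\le n^{-\gamma}$, these paths are negligible in number compared with the good pairs. Hence, w.o.p. and uniformly, at least $cn^2s$ of the pairs that are good for $(\theta_1,e)$ are linked to no third observation.

*Step 3: separation of the perturbed values.* Let $\mathcal E$ be the event in the lemma, intersected with the events of Step 2 and with the event that $\theta_n$ lies in the neighborhood used there. The discarded probability is smaller than every power of $n$. Put $\theta_1=\theta_n$. On $\mathcal E$, let $\theta_2$ be a measurably chosen competitor as in the lemma, and let $e$ be the direction of $\theta_2-\theta_1$. Off $\mathcal E$, put $\theta_2=\theta_1$.

Condition on the data, on $\mathcal E$. Only linked pairs can change their terms at $\theta_1$ or $\theta_2$. The isolated good pairs therefore contribute mutually independent summands to $H'(\theta_1)-H'(\theta_2)$, independent of the rest.

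For such a pair, $|T_i(\theta_2)-T_j(\theta_2)|\ge c_0r-s>2s$, so its term at $\theta_2$ does not change. The conditional density of $V_i$ on its cell is within a factor of two of the uniform density. Thus, for each outer third of the cell, with probability at least $p(1-p)/6$ the value $V_j$ is kept and $V_i$ is redrawn into that third. The two outcomes give terms at $\theta_1$ that differ by $|\bar a_{ij}|\ge c_0$. Each summand is therefore bounded and has variance at least $cp$.

For a centered sum of uniformly bounded independent variables whose variance $\sigma^2$ is bounded away from zero, the fourth moment is at most $C\sigma^4$. By Hölder's inequality, its mean absolute deviation from any constant is at least $c\sigma$. Consequently, for some $c_1\le1$ and whenever $pn^2s\ge1$,

$$E\big[\,|H'(\theta_1)-H'(\theta_2)|\;\big|\;Z\big]\ge c_1n\sqrt{ps}\qquad\text{on }\mathcal E. \tag{16}$$

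*Step 4: comparison.* We have

$$|H'(\theta_1)-H'(\theta_2)|\le[\max H'-H'(\theta_1)]+[\max H'-H'(\theta_2)].$$

Combining (15) and (16) gives

$$c_1n\sqrt{ps}\;P(\mathcal E)\le\delta P(\mathcal E)+Cp\,n^{1+\varepsilon}\sqrt s .$$

Choose $p=4\delta^2/(c_1^2n^2s)$, so that $pn^2s\ge1$. If $p>1/2$, the bound in the lemma is trivial for large $C$. Otherwise the left side equals $2\delta P(\mathcal E)$, and we obtain $P(\mathcal E)\le Cn^\varepsilon\delta/(n\sqrt s)$. Since $s=r/K$, the lemma follows. ∎
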